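# MAXIMUM WEIGHT ANTICHAINS OF LIMITED WIDTH: A FIXED-PARAMETER ALGORITHM FOR UNARY WEIGHTS

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a poset on n elements with integer weights between 1 and W, and a bound κ, we seek a heaviest antichain with at most κ elements. This problem of Shum and Trotter is NP-hard even for weights written in unary. It is shown to be solvable deterministically in time 2^{O(κ² log κ)} n^{O(1)} (log 2W)^{κ+O(1)}. It is therefore fixed-parameter tractable in κ for unary weights, in particular for polynomially bounded ones. The algorithm reduces the problem to posets of width at most κ. For stable sets in arbitrary perfect graphs, a second algorithm runs in time 2^{O(κ² log κ)} W^κ n^{O(1)} and yields a fixed-parameter approximation scheme for unrestricted weights. Exact fixed-parameter tractability for exponentially large weights is not settled.

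## 1. Introduction

A heaviest antichain of a weighted poset can be found by network flow methods (see Cameron and Edmonds [1979]). Shum and Trotter [1991] asked what happens when the size of the antichain is restricted. They posed the **M**aximum **W**eight **L**imited-width **A**ntichain Problem:

(MWLA) given a poset with positive integer weights and an integer κ, find a heaviest antichain among those with at most κ elements.

They left its complexity open and attacked it with cutting planes. Their method solved about 97% of their random instances, which had up to 1005 elements, κ ≤ 30 and weights below 100.

Later work has mainly established limits. Kalra, Mathew, Pal and Pandey [2015] proved the problem NP-hard on bipartite graphs, that is, on posets of height two, with each weight equal to the vertex degree. Doron-Arad and Shachnai [2023] gave a polynomial-time 1/2-approximation for stable sets in perfect graphs. They also showed, under the Small Set Expansion Hypothesis, that no better constant is possible even for bipartite graphs.

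These results leave open the case of a large poset and a small κ. Enumeration takes time n^{O(κ)}. A problem is *fixed-parameter tractable* if it can be solved in time f(κ) times a polynomial of fixed degree in the input size. For height two, simple branching achieves this, because some optimal solution contains one of the 2κ heaviest elements. That argument fails when the height is unbounded, and we know of no earlier bound of this kind for general posets. Nearby problems are W[1]-hard already for height two. One is to prescribe the number of elements on each level (Lin [2018]). Another is to prescribe the total weight exactly (see the reduction in Section 5 of Doron-Arad and Shachnai [2023]).

For integer weights between 1 and W we obtain two deterministic algorithms:

(1) MWLA can be solved on every poset in time 2^{O(κ² log κ)} n^{O(1)} (log 2W)^{κ+O(1)}. Thus it is fixed-parameter tractable for weights written in unary.

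(2) In every perfect graph, a heaviest stable set with at most κ vertices can be found in time 2^{O(κ² log κ)} W^κ n^{O(1)}. For unrestricted weights this gives a (1 − ε)-approximation in time 2^{O(κ² log κ)} ε^{−κ} times a polynomial.

The plan for (1) is to delete elements and add relations until the poset is a union of at most κ chains, while an optimal solution remains an antichain. The cardinality restriction can then be dropped. This plan is modelled on the flow-augmentation of Kim, Kratsch, Pilipczuk and Wahlström [2021], who add arcs to a digraph so that a small minimal cut becomes a minimum cut. Their theorem is not used here. We also adapt the contraction sequences of Bonnet, Kim, Thomassé and Watrigant [2022], as constructed for posets of bounded width by Balabán and Hliněný [2021].

Section 2 shows how to create one more chain when the part of the solution already captured is nearly as heavy as possible. Section 3 shows how to arrange this condition. Section 4 assembles the algorithm for MWLA, and Section 5 treats perfect graphs.

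## 2. Extending a System of Chains

Throughout, the poset has n ≥ 2 elements and w(S) denotes the total weight of S. Let S be an antichain and x ∉ S. We say that x is *below* S if x < s for some s ∈ S, and *above* S if x > s for some s ∈ S. Otherwise x is *compatible* with S. Exactly one of these three possibilities holds. A set is compatible with S if each of its elements is.

We use two standard facts. A maximum weight antichain can be computed in polynomial time. A poset of width d can be partitioned into d chains (Dilworth [1950]), also in polynomial time.

**Transversals.** Let C_1, …, C_m be disjoint chains, m ≥ 1. A *transversal* is an antichain h = {h_1, …, h_m} with h_l ∈ C_l for each l. A heaviest transversal, if there is one, is found by adding a large constant to all weights and computing a heaviest antichain in the union of the chains.

The coordinatewise minimum g ∧ h and maximum g ∨ h of two transversals are transversals. For instance, if the l-th coordinate of g ∧ h were g_l and lay below the j-th coordinate, then g_l < g_j, which is impossible. Also w(g ∧ h) + w(g ∨ h) = w(g) + w(h).

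Let μ be the maximum weight of a transversal, and call ℓ(h) = μ − w(h) the *loss* of h. Losses are nonnegative, so

ℓ(g ∧ h) ≤ ℓ(g) + ℓ(h) and ℓ(g ∨ h) ≤ ℓ(g) + ℓ(h). (2.1)

The meet or join of a nonempty family of transversals equals the meet or join of at most m of its members, one for each coordinate. Note also that the elements of C_l incomparable with a given element form an interval of C_l.

For the rest of this section, X is a set disjoint from the chains. We are given positive integers R and r, a number δ > 0, and a number β ≥ μ − Rδ. We assume:

(a) every x ∈ X is compatible with some transversal of weight at least β + δ;

(b) no r-element antichain in X is compatible with a transversal of weight greater than β.

Put p = mR(m² + 2r + 1) and D = r(2p)^m.

**Lemma 2.1** If an antichain Y ⊆ X is compatible with a transversal h⁰ of loss at most m²Rδ, then |Y| ≤ D.

**Proof:** For each y ∈ Y choose a transversal h^y as in (a). Its loss is at most Rδ. Label y by recording, for each l, whether h^y_l ≥ h⁰_l, and the residue of ⌊m·w(h^y_l)/δ⌋ modulo p. There are at most (2p)^m labels. If |Y| > D, some r elements have the same label. Call this set Y′, and let

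g = ( h⁰ ∨ ⋀_{y∈Y′} h^y ) ∧ ⋁_{y∈Y′} h^y.

For each l, the elements h^y_l with y ∈ Y′ lie on the same side of h⁰_l, and g_l is the one nearest to h⁰_l. Thus g_l lies between h⁰_l and h^y_l for every y ∈ Y′. Hence Y′ is compatible with g, and (b) gives w(g) ≤ β. By (2.1), ℓ(g) ≤ (m² + 2r)Rδ.

Define ρ(h) = Σ_l ⌊m·w(h_l)/δ⌋, so that

(δ/m)ρ(h) ≤ w(h) < (δ/m)ρ(h) + δ.

Fix y ∈ Y′. The common label gives ρ(g) ≡ ρ(h^y) (mod p). On the other hand,

(δ/m)ρ(h^y) > w(h^y) − δ ≥ β ≥ (δ/m)ρ(g),

and

(δ/m)(ρ(h^y) − ρ(g)) < ℓ(g) + δ ≤ (δ/m)p.

So 0 < ρ(h^y) − ρ(g) < p, a contradiction. ■

**Creating a chain.** A sequence Z of distinct elements is *consistent* if x precedes y whenever x, y ∈ Z and x < y. To *make Z a chain* is to add the relation u < v whenever u ≤ x and y ≤ v for some x preceding y in Z. Consistency ensures that the enlarged relation is transitive and irreflexive.

**Lemma 2.2** Under (a) and (b), one can compute in polynomial time at most 2D² consistent sequences of elements of X with the following property. Let A be an antichain that contains a transversal H of loss at most Rδ and an element a ∈ X. Then one of the sequences contains a, and A remains an antichain when that sequence is made a chain.

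**Proof:** Let 𝓗 be the set of transversals of loss at most Rδ. Write σ_h(x) = −1, 0 or 1 according as x is below, compatible with, or above h. On X define

x ≼ y if σ_h(x) ≤ σ_h(y) for all h ∈ 𝓗.

This is a preorder, and x < y implies x ≼ y.

The preorder can be computed. The relation x ≼ y fails exactly when some h ∈ 𝓗 has y below it and x not below it, or has x above it and y not above it. Once we fix the coordinate that witnesses "below" or "above", these conditions confine each coordinate of h to an interval. So 2m computations of a heaviest transversal decide the matter.

We claim that a nonempty set Y ⊆ X of pairwise ≼-incomparable elements has |Y| ≤ D. Such a set is an antichain of the poset. For y ∈ Y let

b^y = ⋀ { h ∈ 𝓗 : σ_h(y) ≤ 0 }.

The family on the right is nonempty by (a). Let h⁰ = ⋁_{y∈Y} b^y. Applying (2.1) to at most m terms in each meet and in the join gives ℓ(h⁰) ≤ m²Rδ.

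No y ∈ Y is above b^y, since each coordinate of b^y comes from a transversal that y is not above. Hence y is not above h⁰ either.

Suppose some x ∈ Y is below h⁰. Then x is below b^y for some y ∈ Y, and so σ_h(x) = −1 for every h ∈ 𝓗 with σ_h(y) ≤ 0. This gives x ≼ y, and therefore x = y. But by (a) some h ∈ 𝓗 has σ_h(y) = 0, a contradiction. Thus Y is compatible with h⁰, and Lemma 2.1 proves the claim.

Break the ties of ≼ by a linear extension of the poset. The result is a partial order on X that extends < and has width at most D. By Dilworth's theorem, X splits into at most D consistent sequences, along each of which σ_h is nondecreasing for every h ∈ 𝓗.

Cut each such sequence Z greedily into consecutive *segments*, each as long as possible subject to having width at most D in the poset. Partition every segment into at most D chains of the poset, and number them. For each parity and each i ≤ D, output the subsequence of Z formed by the i-th chains of all segments of that parity. This gives at most 2D² sequences.

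Now let A, H and a be as stated, and let Z contain a. Since H ∈ 𝓗, the elements of Z compatible with H form an interval I of Z, and a ∈ I. By Lemma 2.1, I has width at most D. It therefore cannot contain a whole segment together with the next element of Z. So I lies within two consecutive segments. Let Z′ be the output sequence containing a. Then Z′ ∩ I lies in a single segment, and is a chain of the poset.

Suppose that making Z′ a chain relates two elements u, v ∈ A. Then u ≤ x and y ≤ v for some x preceding y in Z′. As A is an antichain containing H, the element x is not below H and y is not above H. Hence 0 ≤ σ_H(x) ≤ σ_H(y) ≤ 0. Thus x, y ∈ Z′ ∩ I, so x < y. This gives u < v in the original poset, a contradiction. ■

## 3. Localizing the Chains

Lemma 2.2 is useful only when H has small loss, and optimality of the whole solution does not guarantee this. For example, take chains c_1 < ⋯ < c_N and d_N < ⋯ < d_1, and an antichain x_1, …, x_N. Let x_t < c_i for i > t, and x_t < d_j for j < t. Give c_i weight 4N + 2i, give d_j weight 4N − 2j, and give each x_t weight 1. The heaviest three-element antichains are the sets {c_t, d_t, x_t}. Yet the transversal {c_N, d_1} is heavier than {c_t, d_t} by 2N − 2.

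The remedy is to shorten the chains to suitable intervals. We show that these intervals can be taken from a short list determined by a single further element of the solution.

**Blocks.** The *anchors* of an element x in a chain C not containing it are the least element of C above x and the greatest element of C below x, where these exist. If an interval of C contains an element comparable with x and an element incomparable with x, then it contains an anchor of x.

Intervals I and J of different chains are *mixed* if I × J contains both a comparable pair and an incomparable pair.

The next lemma is a parallel version of the averaging argument of Balabán and Hliněný [2021]. Contracting many pairs at once to obtain logarithmic depth is an idea of Bonnet, Geniet, Kim, Thomassé and Watrigant [2021].

**Lemma 3.1** Given disjoint nonempty chains C_1, …, C_m, one can compute in polynomial time partitions P_0, …, P_L of their union into intervals, called *blocks*, such that:

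(i) L = O(log n), P_0 consists of singletons, and P_L has fewer than 2m blocks;

(ii) each block of P_{s+1} is a block of P_s or the union of two such blocks;

(iii) each block of P_s is mixed with at most 64m blocks of P_s.

**Proof:** Call two blocks in different chains *linked* if one contains an anchor of an element of the other.

Mixed blocks are linked. To see this, let c < c′ with c ∈ I and c′ ∈ J, and let e ∈ I and e′ ∈ J be incomparable. Write b = min I and b′ = min J, so that b < c′. If b ≮ b′, the least element above b in the chain of J lies in J. If b < b′, then, since e ≮ b′, the greatest element below b′ in the chain of I lies in I.

Suppose the current partition has N ≥ 2m blocks, N_l of them in C_l. Each of the two anchor maps from C_l to C_j is order-preserving where defined. Each therefore accounts for at most N_l + N_j links. So there are at most 4mN links, and the degrees in the link graph sum to at most 8mN.

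Pair off consecutive blocks in each chain. This gives at least (N − m)/2 ≥ N/4 disjoint pairs. At most N/8 of them have total degree greater than 64m. Merge all the other pairs to form the next partition, which has at most 7N/8 blocks. Repeating until N < 2m gives (i) and (ii).

A merged block has degree at most 64m, and merging other blocks never raises its degree. A singleton is mixed only with blocks containing one of its at most 2m anchors. This proves (iii). ■

**Cells.** A *cell* is a tuple B = (I_1, …, I_m), where I_l is an interval of C_l. A transversal h is *in* B if h_l ∈ I_l for all l.

**Lemma 3.2** Let the weights lie in {1, …, W}. For each element z outside the chains there is a list 𝓑(z) of (m log 2n)^{O(m)} cells, computable from the poset, the chains and z in polynomial time per cell, with the following property.

Let H be a transversal, let T be a nonempty set outside the chains and compatible with H, and let Δ_0 > 0. Then there are a cell B and a number Δ, with Δ_0 ≤ Δ ≤ max{Δ_0, mW}, such that:

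(i) B ∈ 𝓑(z) for *every* z ∈ T;

(ii) H is in B, and every transversal in B has weight at most w(H) + mΔ;

(iii) if Δ > Δ_0, some t ∈ T is compatible with a transversal in B of weight w(H) + Δ.

**Proof:** Fix partitions as in Lemma 3.1, independently of z. The list 𝓑(z) consists of the cells obtained by choosing one block from each chain, one at a time and in any order of the chains. Each choice must be of one of the following kinds:

- a block of P_L;
- a block of some P_s inside a block of P_{s+1} that contains an anchor of z;
- a block of some P_s inside a block of P_{s+1} that is mixed with a block of P_{s+1} containing an earlier choice.

Each choice can be made in at most 2m + 2L(2m + 64m²) ways. This gives the bound on the length of the list.

Now fix H, T and Δ_0. Let I_l^s be the block of P_s containing H_l. At level s, join indices l and j when I_l^s and I_j^s are mixed. A *node* is a pair ν = (s, K), where K is a connected component of this graph. The *blocks of ν* are the I_l^s with l ∈ K. Enlarging mixed intervals keeps them mixed. Hence the nodes form a forest, in which the parent of (s, K), for s < L, is the node (s + 1, K′) with K ⊆ K′.

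The *gain* of ν is the maximum weight of a transversal of its blocks, minus Σ_{l∈K} w(H_l). It lies between 0 and mW, and it is 0 at level 0.

Two blocks I_l^s and I_j^s in different components are not mixed, and they contain the incomparable pair H_l, H_j. So they contain no comparable pair at all. Consequently,

(∗) replacing the elements H_l, l ∈ K, by any transversal of the blocks of ν turns H into another transversal.

Say that t *touches* ν if t is comparable with an element of some block of ν. Define

Δ = max( {Δ_0} ∪ { gain(ν) : some t ∈ T does not touch ν } ).

*Select* every node of gain at most Δ that has no proper ancestor of gain at most Δ. The index sets of the selected nodes partition {1, …, m}. Let B consist of their blocks.

Clearly H is in B. On each selected node, a transversal in B exceeds the weight of H by at most Δ. This proves (ii).

If Δ > Δ_0, some node ν has gain Δ and is not touched by some t ∈ T. This node is selected or is a descendant of a selected node. Applying (∗) to a heaviest transversal of its blocks proves (iii).

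For (i), let z ∈ T. Consider the parents of the selected nodes in order of increasing level. We show that the blocks of B can be chosen legally in this order.

Let ν = (s + 1, K) be such a parent. Both ν and all its ancestors have gain greater than Δ. So each l ∈ K belongs to a selected node of level at most s. If that level is less than s, the block of B in C_l has already been chosen, and it lies inside I_l^{s+1}. Otherwise the block we want is I_l^s.

Since gain(ν) > Δ, the element z touches ν. As z is compatible with H, some block of ν contains an anchor of z. Traverse the connected graph on K, starting from the index of this block. Choose I_l^s on reaching each index l that has not yet been handled. A choice at the starting index is of the second kind, and all later ones are of the third kind.

When all parents have been treated, the blocks still missing belong to P_L. They are choices of the first kind. ■

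## 4. An Algorithm for MWLA

Call a k-element antichain A *dominant* if no antichain with k or k + 1 elements is heavier. A *refinement* of a poset is a poset obtained by deleting elements and adding relations. Every antichain of a refinement is an antichain of the original poset. So a dominant antichain stays dominant in any refinement in which it is still an antichain.

**Theorem 4.1** Let a poset with weights in {1, …, W} be partitioned into classes V_1, …, V_k. In time 2^{O(k² log k)} n^{O(1)} (log 2W)^{k+O(1)} one can list refinements such that:

(i) in each refinement, what remains of each class is a chain;

(ii) every dominant k-element antichain with one element in each class is an antichain of some listed refinement.

**Proof:** We describe a branching procedure. It first chooses an element z of the poset, which is kept in reserve. It also chooses an element of V_1, deletes the rest of V_1, and declares that class *finished*.

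Suppose that m classes are finished, 1 ≤ m < k, and form chains C_1, …, C_m. The procedure then performs three steps.

1. Choose a cell from 𝓑(z), and delete the elements of the finished chains outside it. Let μ be the maximum weight of a transversal of the shortened chains.

2. Choose an unfinished class V_j, a number δ of the form 2^e (e ∈ ℤ) with 1/(4k) < δ ≤ W/(2k), and integers 0 ≤ i ≤ 8k³ and 0 ≤ q ≤ 4k. Put β = μ − iδ. Let X be the set of x ∈ V_j that have w(x) ≥ qδ and are compatible with a transversal of weight at least β + δ.

3. Run the construction of Lemma 2.2 with R = 8k³ and r = k − m + 1. Choose one of its sequences Z, make Z a chain, delete V_j ∖ Z, and declare V_j finished.

A branch is abandoned if a step cannot be carried out, or if Step 3 produces more than 2D² sequences. When all classes are finished, the current refinement is listed. Thus (i) holds.

*Running time.* Here D = k^{O(k)}, and there are O(log 2W) values of δ. So one round has (k log 2n)^{O(k)} log 2W branches. There are k − 1 rounds and at most n² initial choices. The inequality

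(ln x)^a ≤ a!·x, for x ≥ 1 and positive integers a, (4.1)

gives (log 2n)^{O(k²)} ≤ 2^{O(k² log k)} n. The stated bound follows.

*Correctness.* Let A be as in (ii). We specify choices that keep A an antichain. These choices will not depend on z. For the moment we allow any cell in Step 1, and we choose z at the end.

Start with the element of A in V_1. In a general round, let H be the part of A in the finished classes, and let T = A ∖ H. Let ω be the largest weight in T. Since |T| = r − 1 and r ≤ k,

w(A) ≤ w(H) + (r − 1)ω.

Apply Lemma 3.2 with Δ_0 = 2kω, and use the resulting cell B in Step 1. Then

w(H) ≤ μ ≤ w(H) + mΔ and 2k ≤ Δ ≤ 2kW.

Choose δ with Δ/(8k²) < δ ≤ Δ/(4k²). This is an allowed value, and Rδ > kΔ. In particular H has loss at most Rδ.

If a transversal h is compatible with an r-element antichain Y ⊆ X, then h ∪ Y is an antichain with k + 1 elements. Dominance of A gives

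w(h) ≤ w(H) + (r − 1)ω − w(Y). (4.2)

*Case 1: Δ > Δ_0.* Take t as in Lemma 3.2(iii), let V_j be its class, and put q = 0. Choose β ∈ μ + δℤ with

w(H) + Δ/2 ≤ β ≤ w(H) + Δ − δ.

This is possible because δ ≤ Δ/4. Then t ∈ X. The right side of (4.2) is less than w(H) + kω < w(H) + Δ/2. So condition (b) holds.

*Case 2: Δ = Δ_0.* Let t ∈ T have weight ω, let V_j be its class, and put q = ⌊ω/δ⌋. Here ω/(4k) < δ ≤ ω/(2k). So q < 4k, and every element of X weighs at least ω − ω/(2k). Choose β ∈ μ + δℤ with

w(H) − ω/2 ≤ β ≤ w(H) − δ.

This is possible because k ≥ 2 gives δ ≤ ω/4. Then t ∈ X, since t is compatible with H. The right side of (4.2) is at most

w(H) − ω + rω/(2k) ≤ w(H) − ω/2.

So condition (b) holds again.

In both cases 0 ≤ μ − β ≤ kΔ < Rδ, so β corresponds to an allowed value of i. Condition (a) holds by the definition of X. By Lemma 2.2, some sequence Z contains t and keeps A an antichain. We choose it in Step 3.

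After k − 1 rounds all classes are finished. Let z be the element of A in the class that was finished last. Then z ∈ T in every round. By Lemma 3.2(i), every cell we used belongs to the list 𝓑(z) of its round. Hence these choices, together with z, form a branch of the procedure, and (ii) holds. ■

**Theorem 4.2** For a poset with n elements and weights in {1, …, W}, MWLA can be solved deterministically in time 2^{O(κ² log κ)} n^{O(1)} (log 2W)^{κ+O(1)}.

**Proof:** We first show how to find a k-element antichain that is as heavy as a dominant one, when a dominant one exists. Replace each element by a chain of k copies of the same weight, and let V_i consist of the i-th copies. Antichains of the new poset project onto antichains of the old one with the same size and weight. Placing the elements of a dominant antichain in different classes therefore gives a dominant antichain of the new poset. Apply Theorem 4.1, compute a heaviest transversal in each listed refinement, and keep the best.

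Now consider MWLA, where we may assume κ ≥ 2. Number the elements 1, …, n and replace the weight w(v) of element v by (n² + 1)w(v) + v. The new weights are distinct, and a solution optimal for them is optimal for the old weights. Let A* be such a solution, and write w for the new weights.

If |A*| < κ, then A* is dominant with k = |A*|.

If |A*| = κ, let y be its lightest element and put λ = w(y). Let Q be the subposet of elements that are incomparable with y and heavier than y. Give Q the positive integer weights w′ = w − λ. Then A = A* ∖ {y} is dominant in Q with k = κ − 1. Indeed, for an antichain S ⊆ Q,

w′(S) = w(S ∪ {y}) − κλ if |S| = κ − 1,

w′(S) = w(S) − κλ if |S| = κ.

Both values are at most w(A*) − κλ = w′(A). Moreover, any (κ − 1)-element antichain of Q that is as heavy as A becomes an optimal solution when y is added.

We try every k < κ for the first case and every y for the second, and return the heaviest feasible antichain found. The change of weights multiplies log 2W by O(log 2n), and this factor is absorbed by (4.1). ■

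**Corollary 4.3**

(i) For weights written in unary, MWLA is fixed-parameter tractable in κ. So is the problem of finding a cheapest antichain with exactly κ elements, for nonnegative integer costs written in unary.

(ii) For arbitrary positive rational weights and 0 < ε < 1, a solution of MWLA with at least 1 − ε times the optimal weight can be found in time 2^{O(κ² log κ)} (log(2/ε))^{κ+O(1)} times a polynomial in the input size.

**Proof:** The first statement of (i) follows by applying (4.1) to log 2W. For costs c(v) ≤ W, use the weights (κ + 1)W + 1 − c(v). Every κ-element antichain then outweighs every smaller one.

For (ii), let w_max be the largest weight. Round the weights down to multiples of εw_max/κ, and discard the elements rounded to zero. In these units the weights are at most κ/ε. Any feasible set loses at most εw_max, and the optimum is at least w_max. ■

## 5. Perfect Graphs

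Antichains are the stable sets of comparability graphs. General perfect graphs lack the lattice structure used above. However, linear programming duality can take its place if we accept a stronger dependence on W. We need three known facts.

- Replacing a vertex of a perfect graph by a clique of copies preserves perfection (Lovász [1972]).
- Let c be a nonnegative integer weighting of a perfect graph, and let α_c be the maximum weight of a stable set. A stable set of weight α_c can be found in polynomial time. So can a family of α_c cliques, given with multiplicities, that covers each vertex v at least c(v) times (Grötschel, Lovász and Schrijver [1988], Section 9.4).
- lcm(1, …, q) ≥ 2^{q−1} for every q ≥ 1 (see Farhi [2009]).

The last fact gives a familiar hashing device (compare Fredman, Komlós and Szemerédi [1984]). Take one integer in {1, …, N} and at most κ others. The product of its distances from the others is at most N^κ. So some q ≤ κ log₂ N + 2 does not divide this product. Thus one of O((κ log 2N)²) residue classes contains the given integer and none of the others.

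**Theorem 5.1** In a perfect graph with n vertices and weights in {1, …, W}, a heaviest stable set with at most κ vertices can be found deterministically in time 2^{O(κ² log κ)} W^κ n^{O(1)}. For arbitrary positive rational weights and 0 < ε < 1, a (1 − ε)-approximation can be found in time 2^{O(κ² log κ)} ε^{−κ} times a polynomial in the input size.

**Proof:** Add κ isolated vertices of weight zero. Then some optimal solution A = {a_1, …, a_κ} has exactly κ vertices. Let their weights be ω_1 ≥ ⋯ ≥ ω_κ, and branch over the at most (W + 1)^κ possible sequences. Let m* < κ be the number of indices i with ω_i > ω_κ.

Replace each vertex by a clique of κ copies. Let V_i consist of the i-th copies of the vertices of weight ω_i. We regard a_i as lying in V_i for i ≤ m*, and in V_κ for i > m*.

A *frame* of order m consists of sets U_i ⊆ V_i for i ≤ m, and a nonnegative integer weighting u of their union U. We require that every u-heaviest stable subset of U has exactly one vertex in each U_i. These stable sets are the *members* of the frame. We construct, for m = 0, …, m*, a frame having H = {a_1, …, a_m} as a member. For m = 0 we take the empty frame.

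Let m < m*, put X = V_{m+1}, and let α be the u-weight of a member. Define

c = (|X| + 1)u on U, and c = 1 on X.

A c-heaviest stable subset of U ∪ X consists of a member together with as many vertices of X as possible. Say it has r vertices in X.

Every member has w-weight ω_1 + ⋯ + ω_m. Since ω_{m+1} > ω_κ, a member together with κ − m vertices of X would be heavier than A. Hence r < κ − m.

Compute a family of (|X| + 1)α + r cliques covering c. A member meets at least (|X| + 1)α of them, and so misses at most r. For each x ∈ X choose a clique Q_x of the family containing x. Number the distinct cliques chosen.

The member H misses Q_{a_{m+1}}. By the hashing device, we can branch to a subfamily 𝒬 of the chosen cliques in which Q_{a_{m+1}} is the only clique missed by H. Let g(v) be the number of cliques of 𝒬 containing v. For each i ≤ m, branch on the residue of g(a_i) modulo κ, and delete the vertices of U_i with other residues.

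A surviving member h misses exactly |𝒬| − g(h) cliques of 𝒬. This number lies in {0, …, κ − 1}. It is congruent modulo κ to |𝒬| − g(H) = 1. Therefore it equals 1.

Put U_{m+1} = {x ∈ X : Q_x ∈ 𝒬}. If x ∈ U_{m+1} has no neighbour in a surviving member h, then Q_x is the unique clique of 𝒬 missed by h. So h extends to a stable set by at most one vertex of U_{m+1}, and H does extend by a_{m+1}. The surviving sets U_1, …, U_{m+1}, weighted by c, thus form a frame of order m + 1 with member H ∪ {a_{m+1}}.

When m = m*, define c in the same way with X = V_κ. A c-heaviest stable set consists of a member and at least κ − m* vertices of weight ω_κ. Its κ heaviest vertices form an optimal solution. We return the best feasible set found over all branches.

Each round has at most κ^κ·O((κ log 2n)²) branches, and the auxiliary weights have O(κ log 2n) bits. The first bound now follows from (4.1). The second follows by the rounding used in Corollary 4.3(ii). ■

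## 6. Concluding Remarks

Shum and Trotter [1991] approximated the lifting coefficients of their (κ + 1)-antichain inequalities by linear programming. Each sequential lifting coefficient is κ minus the optimum of an MWLA instance with bound κ − 1 and integer weights at most κ. By Theorem 4.2, these facets can therefore be lifted exactly in time 2^{O(κ² log κ)} n^{O(1)}. The dependence on κ is large, and no claim of practical efficiency is made.

Two questions remain. First, Theorem 4.2 does not give fixed-parameter tractability when W is exponential in n. The factor (log 2W)^κ comes entirely from the choice of δ in each round, and we do not know whether it can be removed. Second, we do not know whether the exact problem on perfect graphs is fixed-parameter tractable in κ alone for unary weights. That would require a replacement for the factor W^κ in Theorem 5.1.
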